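\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Gaussian Small Ball Probabilities and the Determinant of the Local Covariance Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a centered Gaussian element of a separable Banach space, $x_0$ a point of its support and $F(h)=\PP(\|X-x_0\|\le h)$. Let $b$ and $C$ be the mean and the covariance operator of $X$ conditioned on this ball, both read in the Cameron--Martin space. We prove that for every norm, every such center and every radius
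\[
F\left(h/\sqrt e\right)\le e^{-|b|^2/2}\sqrt{\det C}\le F(h).
\]
Neither radius can be improved. One local principal component analysis thus gives the small ball probability, up to a universal change of radius. The inequality on the right extends to all convex sets. It comes from a dimension-free form of the slicing theorem, in which the trace of $I-C$ replaces the dimension. The inequality on the left comes from a dilation inequality for shifted balls.
\end{abstract}

\section{Introduction}

\subsection{The general framework}

A local method for functional data uses the curves that fall near a given curve $x_0$. Two objects describe these curves. The small ball probability
\[
F(h)=\PP(\|X-x_0\|\le h)
\]
tells how many of them there are, and it governs the rates of nonparametric estimation (Ferraty and Vieu (2006)). The local covariance operator tells how they are spread.

Mas (2007) initiated the study of the second object. He works in a Hilbert space, with independent scores and under a regularity assumption on $F$, and he expresses each fixed entry of the local covariance operator through $F$ as $h\to0$. He asks whether small ball probabilities have a universal representation, which he seeks in de Haan's class $\Gamma$. He also asks about the inverse of the local covariance operator.

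We go in the opposite direction and show that, for Gaussian data, the local covariance operator itself provides a representation. After normalization by the global covariance it is invertible and has a Fredholm determinant. Together with the local mean $b$, this determinant satisfies
\begin{equation}
F\left(h/\sqrt e\right)\le e^{-|b|^2/2}\sqrt{\det C}\le F(h). \label{main}
\end{equation}
The space may be any separable Banach space and $x_0$ any point of the support. The statement is not asymptotic, and nothing is assumed about the spectrum of $X$ or the regularity of $F$.

For norms on $\R^n$ and $h\to0$, the right half of (\ref{main}) already contains the affirmative answer to Bourgain's slicing problem, due to Klartag and Lehec (2025). That theorem has an error term proportional to the dimension, so it says nothing about a random function. Our main task is to remove the dimension. We build on the transport proof of the slicing theorem by Kipp and Milman (2026). Section \ref{inter} discusses this and other earlier work. The results are in Section \ref{results} and their proofs in Section \ref{proofs}.

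\subsection{The Gaussian setting}

Let $(E,\|\cdot\|)$ be a real separable Banach space. Throughout, $X$ is a centered Gaussian element of $E$, not almost surely zero, with law $\mu$. Its Cameron--Martin space (or reproducing kernel Hilbert space) is $\HH$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. To each $u\in\HH$ corresponds a measurable linear functional $\hat u$ such that $\hat u(X)$ has law $\mathcal N(0,|u|^2)$. For any orthonormal basis $(e_k)$ of $\HH$,
\begin{equation}
X=\sum_k\xi_ke_k\quad\text{almost surely},\qquad \xi_k=\hat e_k(X), \label{KL}
\end{equation}
and the $\xi_k$ are independent standard normal variables. We refer to Bogachev (1998) for these facts.

The standard Gaussian law on $\R^n$ is $\gamma_n$, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Symmetric operators are ordered as quadratic forms. The relative entropy is $D(\nu\|\mu)=\int\log(\mathrm d\nu/\mathrm d\mu)\dd\nu$.

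\section{Local means and local covariance operators of Gaussian elements}

A \emph{weight} is a Borel log-concave function $w:E\to[0,1]$ with $Z=\E w(X)>0$. It defines the local law $\nu=w\mu/Z$. Examples are the indicators of convex sets of positive measure and the kernel weights
\begin{equation}
w(x)=K\left(\frac{\|x-x_0\|}{h}\right) \label{kern}
\end{equation}
with $K$ nonincreasing and log-concave.

\begin{definition}
The local mean $b\in\HH$ and the local covariance operator $C:\HH\to\HH$ of a weight are defined by
\[
\langle b,u\rangle=\E_\nu\hat u,\qquad \langle Cu,u'\rangle=\Cov_\nu(\hat u,\hat u'),\qquad u,u'\in\HH .
\]
\end{definition}

Both exist because $\nu$ has a bounded density with respect to $\mu$.

\begin{proposition}
\label{basic}For every weight, $0\le C\le I$. If $\tr(I-C)<\infty$, then $\HH$ has an orthonormal basis of eigenvectors of $C$ and the eigenvalues $c_k$ satisfy $\prod_kc_k>0$. In particular $C$ is then invertible.
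\end{proposition}

\begin{definition}
The local dimension of a weight is $d=\tr(I-C)$. We put $\det C=\prod_kc_k$ if $d<\infty$, $\det C=0$ otherwise, and
\[
\Lambda=e^{-|b|^2/2}\sqrt{\det C}.
\]
\end{definition}

The number $c_k$ is the ratio of the local to the global variance of the $k$th local principal component. To see the link with the operator of Mas (2007), let $E$ be a Hilbert space and let the covariance operator $\Gamma$ of $X$ be injective. His operator is $\Gamma_K=\E[w(X)(X-x_0)\otimes(X-x_0)]$, with $w$ as in (\ref{kern}). The isometry $\Gamma^{1/2}:E\to\HH$ identifies $C$ with
\[
\Gamma^{-1/2}\left(Z^{-1}\Gamma_K-(b-x_0)\otimes(b-x_0)\right)\Gamma^{-1/2}.
\]

\section{Intermezzo about determinants, small balls and the slicing problem}
\label{inter}

In a Hilbert space the small ball problem is solved by a determinant. Let $\lambda_k>0$, $k\ge1$, be the eigenvalues of $\Gamma$, and define $\theta$ by $h^2=\sum_k\lambda_k/(1+2\theta\lambda_k)$. Sytaya (1974) proved that, as $h\to0$,
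\begin{equation}
\PP(\|X\|\le h)\sim\left(4\pi\sum_k\Big(\frac{\theta\lambda_k}{1+2\theta\lambda_k}\Big)^2\right)^{-1/2}e^{\theta h^2}\det(I+2\theta\Gamma)^{-1/2}; \label{syt}
\end{equation}
see Nazarov and Petrova (2023, Section 2). The last factor equals $\E e^{-\theta\|X\|^2}$. It is also the value of $\Lambda$ for the weight $e^{-\theta\|x\|^2}$, whose local covariance operator is $(I+2\theta\Gamma)^{-1}$.

For other norms the general theory has used geometric quantities instead. Kuelbs and Li (1993) and Li and Linde (1999) relate $F$ to the metric entropy of the unit ball of $\HH$. Kuelbs, Li and Linde (1994) treat shifted balls. Mourtada (2026) gives a quantitative characterization through geometric parameters of the ball.

The operator $I-C$ of a symmetric convex set $A\subset\R^n$ was studied by De, Nadimpalli and Servedio (2022) under the name of convex influences. They identify its trace with the logarithmic derivative of $\gamma_n(sA)$ at $s=1$, and they prove $d\ge c(1-\gamma_n(A))$ for a universal $c>0$. The function $t\mapsto\log\gamma_n(e^tA)$ is concave, by the (B) theorem of Cordero-Erausquin, Fradelizi and Maurey (2004). This concavity can fail after a shift, already for an interval.

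We turn to the slicing problem. For a law $\pi$ on $\R^n$, let $\Delta(\pi)$ be its relative entropy with respect to the Gaussian law with the same mean and covariance. The slicing theorem is equivalent to the bound
\begin{equation}
\Delta(\pi)\le cn\quad\text{for all log-concave }\pi \label{slice}
\end{equation}
(Bobkov and Madiman (2011)). It was proved by Klartag and Lehec (2025) from an estimate of Guan (2024). Later proofs include those of Bizeul (2025), Brazitikos and Milman (2026) and Kipp and Milman (2026).

Applied to the first $n$ terms of (\ref{KL}), the bound (\ref{slice}) becomes void as $n\to\infty$. Nor can one keep only the components whose variance is much reduced. For the cube $[-a,a]^n$ with $a$ large and fixed, all the $c_k$ are close to $1$, and yet the measure tends to $0$ with $n$.

From Kipp and Milman (2026) we take the following scheme. One transports $\gamma_n$ onto a linear image of $\pi$ so that the Jacobian matrix $\tau$ has mean $I$. One then bounds $-\E\log\det\tau$ by the covariance of $\tau$ and $\log\tau$, which is estimated by the Gaussian Poincar\'e inequality. They obtain $n/\sqrt{10}$ for even densities and $n/\sqrt2$ in general. The estimates on $\nabla\tau$ come from differentiating the Monge--Amp\`ere equation, a technique developed by Caffarelli (2000), Kolesnikov (2014) and Klartag and Kolesnikov (2015).

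We add two things to this scheme. We keep the curvature that the local law inherits from $\mu$, and show that it turns $n$ into $d$. We also replace the logarithm by a function for which the covariance step is an identity. This brings the constant below $1/2$ without any symmetry, which is what (\ref{main}) requires when $x_0\neq0$.

\section{Main results}
\label{results}

\subsection{The determinant formula}

\textbf{Assumption $\mathbf A_1$:} \textit{The point $x_0$ belongs to the support of $\mu$.}\medskip

\noindent\textbf{Assumption $\mathbf A_2$:} \textit{The kernel $K$ is nonnegative, nonincreasing, log-concave and continuous on $[0,1]$. It vanishes on $(1,\infty)$ and $K(0)=1$.}\medskip

The main example is the uniform kernel $K=\mathbf 1_{[0,1]}$. The point $x_0$ need not lie in $\HH$, so it may be a typical path of $X$. For the weight (\ref{kern}) we write $Z(h)$, $C(h)$, $d(h)$ and $\Lambda(h)$. Thus $K(1)F\le Z\le F$, and $Z=F$ for the uniform kernel.

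\begin{theorem}
\label{T1}Assume $\mathbf A_1$ and $\mathbf A_2$. For every $h>0$, the local dimension $d(h)$ is finite, $C(h)$ is invertible, and
\[
Z\left(h/\sqrt e\right)\le\Lambda(h)\le F(h).
\]
In particular (\ref{main}) holds for the uniform kernel.
\end{theorem}

Both radii are optimal, even if we restrict to Hilbert norms, to $x_0=0$ and to $h\to0$.

\begin{proposition}
\label{opt}Let $E$ be a Hilbert space and $\lambda_k=k^{-1-2/\alpha}$ with $\alpha>0$. Take $x_0=0$ and the uniform kernel. Then, as $h\to0$,
\[
\log\Lambda(h)\sim\log F(s_\alpha h),\qquad s_\alpha=(1+\alpha/2)^{-1/\alpha}.
\]
Consequently, in (\ref{main}) the factor $1/\sqrt e$ cannot be replaced by a larger constant, and $F(h)$ cannot be replaced by $F(sh)$ with a constant $s<1$.
\end{proposition}

The two halves of Theorem \ref{T1} come from the theorems of the next two subsections.

\subsection{Entropy results for the local law}

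\begin{theorem}
\label{T2}For every weight with $d<\infty$,
\begin{equation}
D(\nu\|\mu)=-\log\Lambda-\frac d2+\Delta,\qquad\text{where}\quad 0\le\Delta\le0.49\,d. \label{ent}
\end{equation}
If the weight is even, then $\Delta\le0.22\,d$. In particular every Borel convex set $A$ of positive measure satisfies
\begin{equation}
\mu(A)\ge e^{-|b|^2/2}\sqrt{\det C}, \label{conv}
\end{equation}
where $b$ and $C$ are those of the weight $\mathbf 1_A$.
\end{theorem}

The proof shows that $\Delta$ is the limit of $\Delta(\nu_n)$, where $\nu_n$ is the local law of the first $n$ local principal components. So (\ref{ent}) is (\ref{slice}) with the local dimension in place of $n$.

\begin{remark}
The constant $0.49$ cannot be lowered below $\frac12\log(2\pi/e)=0.418\ldots$, as half-lines $[a,\infty)$ with $a\to\infty$ show. The constant $0.22$ cannot be lowered below $\frac12\log(\pi e/6)=0.176\ldots$, as short intervals show. We do not claim that our two constants are the best ones.
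\end{remark}

\begin{remark}
Let $A\subset\R^n$ be a convex body, and let $\Sigma_A$ be the covariance matrix of its uniform law. Its isotropic constant is $L_A=(\det\Sigma_A)^{1/(2n)}\operatorname{vol}(A)^{-1/n}$. Apply (\ref{ent}) to $\varepsilon A$ and let $\varepsilon\to0$. Then $b\to0$, $\varepsilon^{-2}C\to\Sigma_A$ and $d\to n$. We find $L_A<0.395$, and $L_A<0.302$ if $A=-A$. The cube has $L_A=0.288\ldots$ This shows that Theorem \ref{T2} contains the slicing theorem. We claim no priority for these finite-dimensional numbers.
\end{remark}

A classical form of the slicing problem asks that half of a convex body lie in a bounded dilate of an ellipsoid of the same volume (see Milman and Pajor (1989)). Here is its counterpart for Gaussian measures. Up to a factor $2$, a quadratic form always accounts for the smallness of a centered ball.

\begin{corollary}
\label{ell}For every $h>0$ there are an expansion (\ref{KL}) and a summable sequence $a_k\ge0$ such that $q(X)=(\sum_ka_k\xi_k^2)^{1/2}$ satisfies
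\[
\PP(q(X)\le1)\le\PP(\|X\|\le h),\qquad \PP\left(q(X)\le2\ \big|\ \|X\|\le h\right)\ge\frac12 .
\]
\end{corollary}

Local principal component analysis is also carried out in the cells of a partition, for instance the Voronoi cells of a Hilbert norm. The local spectra then give the entropy of the partition within a factor $2$.

\begin{corollary}
\label{part}Let $A_1,\dots,A_N$ be Borel convex sets which partition $E$ up to $\mu$-null sets. Let $p_i=\mu(A_i)>0$, and let $C_i$ be the local covariance operator of $\mathbf 1_{A_i}$. Then
\[
-\frac12\sum_ip_i\log\det C_i\le-\sum_ip_i\log p_i\le-\sum_ip_i\log\det C_i .
\]
\end{corollary}

\subsection{Dilation results and the local dimension}

The next theorem explains the name given to $d$. A ball loses mass at least as fast as a Euclidean ball of dimension $d$ loses volume.

\begin{theorem}
\label{T3}Assume $\mathbf A_1$ and $\mathbf A_2$. For every $h>0$ we have $d(h)<\infty$ and
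\begin{equation}
Z(sh)\le s^{d(h)}Z(h),\qquad 0<s\le1. \label{dil}
\end{equation}
For $x_0=0$ and the uniform kernel, (\ref{dil}) holds for all $s>0$.
\end{theorem}

At $x_0=0$ this is a consequence of the (B) theorem. The new point is that (\ref{dil}) holds at every center. The centered case gives a spectral meaning to the auxiliary function used by Mas (2007).

\begin{corollary}
\label{aux}Take $x_0=0$ and the uniform kernel, and put $\phi=-\log F$.
\begin{enumerate}
\item[(i)] Suppose that $F$ is in de Haan's class $\Gamma$ with auxiliary function $\rho>0$, that is, $F(h+x\rho(h))/F(h)\to e^x$ as $h\to0$ for all real $x$. Then $\rho(h)\sim h/d(h)$.
\item[(ii)] Suppose that $\phi$ is regularly varying at $0$ with index $-\alpha\le0$. Then $d(h)/\phi(h)\to\alpha$, and all limit points of $-\log\det C(h)/(2\phi(h))$ lie in $[1+0.28\,\alpha,\ 1+\alpha/2]$.
\end{enumerate}
\end{corollary}

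\begin{example}
(Brownian motion in the uniform norm on $[0,1]$) Here $\phi(h)\sim\pi^2/(8h^2)$. Hence $\sum_k(1-c_k)\sim\pi^2/(4h^2)$, and $-\log\det C(h)$ is of exact order $h^{-2}$.
\end{example}

\begin{example}
(Very smooth processes) If $\phi$ is slowly varying, for instance equivalent to a multiple of a power of $\log(1/h)$, then $\log\PP(\|X\|\le h)\sim\frac12\log\det C(h)$, whatever the norm.
\end{example}

\subsection{Conclusion and perspectives}

For Gaussian data, the number of curves near $x_0$ is fixed by their first two moments, in the sense of (\ref{main}). This extends the determinant in (\ref{syt}) to all norms, at the price of a change of radius which cannot be reduced. Unlike (\ref{syt}), our formula does not compute $F$ from the global covariance. It reduces the small ball problem to estimates of second moments under the local law.

Several questions remain. We do not know the best constants in Theorem \ref{T2}. The proofs use the Gaussian assumption, so they do not cover the general independent scores of Mas (2007). Finally we have not studied the estimation of $\det C$ from a sample.

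\section{Mathematical derivations}
\label{proofs}

\subsection{Preliminary material}

Call a law on $\R^n$ \emph{admissible} if it has a log-concave density with respect to $\gamma_n$. Call it \emph{regular} if its Lebesgue density is $e^{-W}$, with $W$ smooth and $I\le\nabla^2W\le MI$ for some $M$. The vector $G$ always has law $\gamma_n$. We use four standard facts.\medskip

\textbf{Fact 1.} If $Y$ is admissible and independent of $G$, then $Y_\varepsilon=\sqrt{1-\varepsilon}\,Y+\sqrt\varepsilon\,G$ is regular for $0<\varepsilon<1$. The lower bound on the Hessian follows from Pr\'ekopa's theorem, and the upper bound $I/\varepsilon$ holds for any such Gaussian convolution. As $\varepsilon\to0$, $Y_\varepsilon\to Y$ in law and with all moments.\medskip

\textbf{Fact 2} (Brascamp and Lieb (1976)). An admissible law satisfies $\Var f\le\E|\nabla f|^2$. In particular its covariance matrix is at most $I$.\medskip

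\textbf{Fact 3.} Let $Y$ have density $e^{-U}$, with $U$ smooth and $\nabla^2U$ between two positive multiples of $I$. Exactly one coupling maximizes $\E\langle Y,G\rangle$, and under it $Y=\nabla\varphi(G)$ with $\varphi$ convex (Brenier (1991)). The function $\varphi$ is smooth, and $\nabla^2\varphi$ lies between two positive multiples of $I$. This follows from the regularity and contraction theorems of Caffarelli (1992, 2000), the latter applied to the map and to its inverse. See Cordero-Erausquin and Figalli (2019) and Chewi and Pooladian (2023) for the forms used here.\medskip

\textbf{Fact 4.} If the Hermite expansion of $f$ has no term of degree $1,\dots,k-1$, then $\Var f(G)\le k^{-1}\E|\nabla f(G)|^2$. One can always take $k=1$, and $k=2$ if $f$ is even.\medskip

We pass to finite dimension as follows. Given a weight and an expansion (\ref{KL}), let $\nu_n$ be the law of $(\hat e_1,\dots,\hat e_n)$ under $\nu$. Its density with respect to $\gamma_n$ is $w_n/Z$, where
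\begin{equation}
w_n(y)=\E\,w\Big(\sum_{k\le n}y_ke_k+\sum_{k>n}\xi_ke_k\Big). \label{wn}
\end{equation}
Gaussian measures on $E$ satisfy the Pr\'ekopa--Leindler inequality (Borell (1974)), so $w_n$ is log-concave and $\nu_n$ is admissible. If $\HH$ has finite dimension, a limit in $n$ means the value at $n=\dim\HH$.\medskip

\begin{proof}[Proof of Proposition \ref{basic}]
Fact 2 applied to the $\nu_n$ gives $C\le I$. If $d<\infty$, then $I-C$ is compact and has a basis of eigenvectors. Each $c_k$ is positive because $\nu\ll\mu$. Since $\sum_k(1-c_k)<\infty$, the product of the $c_k$ is positive.
\end{proof}

The first lemma is the main estimate of Cordero-Erausquin, Fradelizi and Maurey (2004), with the mean of the gradient retained. We recall their argument.

\begin{lemma}
\label{poinc}Let a law on $\R^n$ have density $e^{-\lambda|z|^2/2}$ times a log-concave function, with $\lambda>0$. For every polynomial $f$,
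\[
\Var f\le\frac1{2\lambda}\E|\nabla f-\E\nabla f|^2+\frac1\lambda|\E\nabla f|^2 .
\]
\end{lemma}

\begin{proof}
By scaling and Fact 1 we may assume that $\lambda=1$ and that the law $e^{-W}$ is regular. Put $\mathcal Au=\langle\nabla W,\nabla u\rangle-\tr\nabla^2u$ for $u\in C_c^\infty$. Bochner's formula, and then Fact 2 applied to each $\partial_iu$, give
\[
\E(\mathcal Au)^2\ge\E\|\nabla^2u\|_2^2+\E|\nabla u|^2\ge2\E|\nabla u-\E\nabla u|^2+|\E\nabla u|^2 .
\]
Now $\Cov(f,\mathcal Au)=\E\langle\nabla f,\nabla u\rangle$. Splitting both gradients into their means and their centered parts, we get
\[
2\Cov(f,\mathcal Au)-\E(\mathcal Au)^2\le\tfrac12\E|\nabla f-\E\nabla f|^2+|\E\nabla f|^2 .
\]
The functions $\mathcal Au$ are dense among the centered functions of $L^2(e^{-W})$, as shown in the same paper. Let $\mathcal Au\to f-\E f$.
\end{proof}

The second lemma concerns the function which will replace the logarithm. It is smooth on $(0,\infty)$ and defined by
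\[
g(t)=2t-\frac{\log t}{t-1}.
\]
Write $g[s,t]=(g(t)-g(s))/(t-s)$, with $g[t,t]=g'(t)$.

\begin{lemma}
\label{scalar}For all $s,t>0$,
\[
g[s,t]^2\le\frac1{st}+\frac23\Big(\frac1s+\frac1t\Big)+4 .
\]
\end{lemma}

\begin{proof}
We have $tg'(t)=2t+r(t)$, where $r(t)=(t\log t-t+1)/(t-1)^2\ge0$. The function
\[
\frac{(t-1)(t+5)}{4t+2}-\log t
\]
vanishes at $1$ and has derivative $(t-1)^3/(t(2t+1)^2)$. It is therefore nonnegative, which means that $r(t)\le(t+2)/(4t+2)$. Next,
\[
1+\frac43t+4t^2-\Big(2t+\frac{t+2}{4t+2}\Big)^2=\frac{t(16t^2-11t+4)}{3(4t+2)^2}\ge0 .
\]
Hence $g'(t)^2\le t^{-2}+\frac43t^{-1}+4$. By the Cauchy--Schwarz inequality, $g[s,t]^2$ is at most the average of $(g')^2$ between $s$ and $t$. The average of $x^{-2}$ is $1/(st)$. By convexity, the average of $x^{-1}$ is at most $(1/s+1/t)/2$.
\end{proof}

\subsection{Proof of the entropy results}

\begin{proposition}
\label{P1}If $\pi$ is an admissible law on $\R^n$ with covariance matrix $C$, then $\Delta(\pi)\le0.49\,(n-\tr C)$. If $\pi$ is also even, then $\Delta(\pi)\le0.22\,(n-\tr C)$.
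\end{proposition}

Relative entropy is jointly lower semicontinuous, and the smoothing of Fact 1 preserves evenness. So we may assume that $\pi=e^{-W}$ is regular. Let $Y$ have law $\pi$. We need two more lemmas.

\begin{lemma}
\label{pos}There is an invertible matrix $R$ such that the optimal map $T=\nabla\varphi$ from $\gamma_n$ to the law of $R^{-1}Y$ satisfies $\E\nabla^2\varphi(G)=I$.
\end{lemma}

\begin{proof}
As the coupling of $Y$ and $G$ varies, the matrices $\E[YG^\top]$ form a compact convex set. By Fact 3 and Gaussian integration by parts, this set contains a positive definite matrix. Let $R$ maximize the determinant on the set, so that $\det R>0$. Differentiating along a segment gives $\tr(R^{-1}R')\le n$ for every $R'$ in the set. A coupling which yields $R$ therefore maximizes $\E\langle R^{-1}Y,G\rangle$. By Fact 3 it satisfies $R^{-1}Y=T(G)$. Finally $\E\nabla^2\varphi(G)=\E[T(G)G^\top]=I$.
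\end{proof}

Let $e^{-U}$ be the density of $R^{-1}Y$. Then $\nabla^2U$ is bounded and $\nabla^2U\ge B$, where $B=R^\top R$. Until the end of the proof of Proposition \ref{P1}, expectations refer to $\gamma_n$. Put
\[
\tau=\nabla^2\varphi,\qquad v=\E\|\tau-I\|_2^2=\E\tr\tau^2-n,\qquad \delta=n-\tr(B\,\E\tau^2).
\]
At a given point, let $t_i$ be the eigenvalues of $\tau$. Let $\varphi_{ijk}$ be the third derivatives of $\varphi$ in an orthonormal basis of eigenvectors of $\tau$ at that point. The sums
\[
S_0=\sum_{i,j,k}\frac{\varphi_{ijk}^2}{t_it_j},\qquad S_1=\sum_{i,j,k}\frac{\varphi_{ijk}^2}{t_i},\qquad S_2=\sum_{i,j,k}\varphi_{ijk}^2
\]
do not depend on the choice of this basis.

\begin{lemma}
\label{energy}We have $\E S_0\le\delta$, $\ 2\E S_1\le\delta$ and $3\E S_2\le\delta+v$.
\end{lemma}

\begin{proof}
The change of variables formula reads
\[
\log\det\tau(x)=U(T(x))-|x|^2/2-\tfrac n2\log(2\pi).
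\]
Differentiating once gives $\nabla\log\det\tau=\tau\nabla U(T)-x$. By the symmetry of third derivatives, $\sum_i\partial_i(\tau^{-1})_{ij}=-(\tau^{-1}\nabla\log\det\tau)_j$. It follows that the operator
\[
Lu=\tr(\tau^{-1}\nabla^2u)-\langle\nabla U(T),\nabla u\rangle
\]
equals $e^{|x|^2/2}\operatorname{div}(e^{-|x|^2/2}\tau^{-1}\nabla u)$, and so it is symmetric with respect to $\gamma_n$. Differentiating a second time gives, entry by entry,
\[
L\tau=Q+\tau\,\nabla^2U(T)\,\tau-I,\qquad Q_{ij}=\tr\left(\tau^{-1}\partial_i\tau\,\tau^{-1}\partial_j\tau\right).
\]
In the basis of eigenvectors, $Q_{ii}=\sum_{j,k}\varphi_{ijk}^2/(t_jt_k)$. The chain rule and the bound $\nabla^2U\ge B$ now yield
\begin{align*}
L\tr\tau&\ge S_0+\tr(B\tau^2)-n,\\
\tfrac12L\tr\tau^2&\ge\sum_{i,j,k}\varphi_{ijk}^2\Big(\frac1{t_k}+\frac{t_i}{t_jt_k}\Big)+\tr(B\tau^3)-\tr\tau,\\
\tfrac13L\tr\tau^3&\ge\sum_{i,j,k}\varphi_{ijk}^2\Big(\frac{t_i+t_j}{t_k}+\frac{t_i^2}{t_jt_k}\Big)+\tr(B\tau^4)-\tr\tau^2 .
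\end{align*}
Since $\varphi_{ijk}$ is symmetric, each coefficient may be averaged over the permutations of $(i,j,k)$. The inequality $t_i^2+t_j^2+t_k^2\ge t_it_j+t_jt_k+t_kt_i$ shows that the sum in the second line is at least $2S_1$. By the arithmetic--geometric mean inequality, the sum in the third line is at least $3S_2$.

Let $u=\tr\tau^p$ with $p\in\{1,2,3\}$. By Fact 3 and the inequalities above, $u$ is bounded and $Lu$ is bounded below. Take $\chi_N(x)=\chi(x/N)$, where $\chi\in C_c^\infty$ has values in $[0,1]$ and equals $1$ on the unit ball. As $\tau^{-1}$ is bounded and $\nabla U(T)$ grows at most linearly,
\[
\E[\chi_NLu]=\E[uL\chi_N]\to0 .
\]
Fatou's lemma gives $\E Lu\le0$. Thus
\[
\E S_0\le\delta,\qquad 2\E S_1\le n-\tr(B\,\E\tau^3),\qquad 3\E S_2\le n+v-\tr(B\,\E\tau^4).
\]
For $t\ge0$ we have $t^3\ge t^2+(t-1)$ and $t^4\ge t^2+2(t-1)$. Since $\E\tau=I$, both $\E\tau^3$ and $\E\tau^4$ are at least $\E\tau^2$. The lemma follows because $B\ge0$.
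\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Let $\Sigma$ be the covariance matrix of $T(G)$, so that $C=R\Sigma R^\top$. Since $\E\tau=I$, the term of degree one in the Hermite expansion of $T$ is $x$. Apply Fact 4 with $k=2$ to $\langle u,T(x)-x\rangle$ for each $u\in\R^n$. This gives
\begin{equation}
\Sigma\le I+\tfrac12\E(\tau-I)^2\le\E\tau^2 . \label{sigma}
\end{equation}
In particular
\begin{equation}
\delta\le n-\tr(B\Sigma)=n-\tr C. \label{delta}
\end{equation}

Put $J=-\E\log\det\tau$. The differential entropy of $T(G)$ is that of $G$ minus $J$, and $\Delta$ is invariant under invertible linear maps. Using (\ref{sigma}),
\begin{equation}
\Delta(\pi)=J+\tfrac12\log\det\Sigma\le J+\tfrac12\tr(\Sigma-I)\le J+\frac v4 . \label{DJ}
\end{equation}

By the choice of $g$ we have $(t-1)g(t)=2t^2-2t-\log t$. As $\E\tau=I$, this yields the identity
\begin{equation}
J+2v=\E\tr\big[(\tau-I)\big(g(\tau)-\E g(\tau)\big)\big]. \label{cov}
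\end{equation}
In the basis of eigenvectors, the matrix $\partial_k(g(\tau))$ has entries $g[t_i,t_j]\varphi_{ijk}$, by the usual formula for the derivative of a matrix function. Lemmas \ref{scalar} and \ref{energy} give
\[
\E\sum_k\|\partial_k(g(\tau))\|_2^2\le\E\Big(S_0+\frac43S_1+4S_2\Big)\le3\delta+\frac43v .
\]
Apply the Cauchy--Schwarz inequality in (\ref{cov}), and then Fact 4 with $k=1$ to the entries of $g(\tau)$ in a fixed basis. For every $\beta>0$,
\[
J+2v\le\sqrt{v\Big(3\delta+\frac43v\Big)}\le3\beta\delta+\Big(\frac{4\beta}3+\frac1{4\beta}\Big)v .
\]
For $\beta=49/300$ the last bracket is $\frac{49}{225}+\frac{75}{49}<\frac74$. Hence $J+v/4\le0.49\,\delta$, and (\ref{delta}) and (\ref{DJ}) give the first assertion.

If $\pi$ is even, then $T$ is odd by uniqueness, and $g(\tau)$ is even. We may use Fact 4 with $k=3$ in (\ref{sigma}) and with $k=2$ for $g(\tau)$. Then $\Delta(\pi)\le J+v/6$ and
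\[
J+2v\le\sqrt{\frac v2\Big(3\delta+\frac43v\Big)}\le3\beta\delta+\Big(\frac{4\beta}3+\frac1{8\beta}\Big)v .
\]
For $\beta=11/150$ the bracket is $\frac{22}{225}+\frac{75}{44}<\frac{11}6$. Hence $\Delta(\pi)\le0.22\,\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Take for $(e_k)$ a basis of eigenvectors of $C$. Comparing the two Gaussian densities gives
\[
D(\nu_n\|\gamma_n)=\Delta(\nu_n)+\frac12\sum_{k\le n}\left(\langle b,e_k\rangle^2-\log c_k-(1-c_k)\right).
\]
The variables $w_n(\xi_1,\dots,\xi_n)$ form a bounded martingale with limit $w(X)$. So the left side tends to $D(\nu\|\mu)$. The last term tends to $-\log\Lambda-d/2$. Hence $\Delta(\nu_n)$ has a limit $\Delta\ge0$, for which the identity in (\ref{ent}) holds. Proposition \ref{P1} bounds $\Delta$ as stated, since $\nu_n$ is even when $w$ is.

For $w=\mathbf 1_A$ we have $D(\nu\|\mu)=-\log\mu(A)$, so (\ref{conv}) follows if $d<\infty$. If $d=\infty$, its right side is zero.
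\end{proof}

\subsection{Proof of the dilation results}

\begin{proposition}
\label{P2}Let $w_0:\R^n\to[0,1]$ be even and log-concave. Suppose that the interior $\Omega$ of $\{w_0>0\}$ is bounded and nonempty. Fix $x\in\R^n$. Let $Z_s$, $b_s$ and $d_s$ be the mass, the local mean and the local dimension of the weight $y\mapsto w_0((y-x)/s)$ under $\gamma_n$. Then $Z_s\le s^{d_1}Z_1$ for $0<s\le1$.
\end{proposition}

\begin{proof}
The idea is to parametrize the local laws by their means, which restores the convexity destroyed by the shift. For $a\in\R^n$, $t\in\R$ and $m\in\Omega$ put
\begin{align*}
\ell(z)&=nt+\langle a,z-m\rangle-\tfrac12e^{2t}|z-m|^2,\\
\Phi_a(t,m)&=-\log\Big((2\pi)^{-n/2}\int w_0(z)e^{\ell(z)}\dd z\Big).
\end{align*}
As a function of $a$, $\Phi_a$ has a negative definite Hessian. It tends to $-\infty$ at infinity because $m\in\Omega$. It thus has a unique maximizer $a(t,m)$, which is smooth by the implicit function theorem. This maximizer is characterized by the fact that the law proportional to $w_0e^\ell$ has mean $m$. Let $\Phi=\max_a\Phi_a$.

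We show that $\Phi$ is convex on $\R\times\Omega$. Fix $(t,m)$ and freeze $a=a(t,m)$. Write $\lambda=e^{2t}$ and $\zeta=z-m$, and take expectations under the law just mentioned, so that $\E\zeta=0$. Derivatives with respect to $(t,m)$ in a direction $(r,u)$ are
\begin{align*}
\ell'&=nr-\langle a,u\rangle-r\lambda|\zeta|^2+\lambda\langle u,\zeta\rangle,\\
\ell''&=-2r^2\lambda|\zeta|^2+4r\lambda\langle u,\zeta\rangle-\lambda|u|^2 .
\end{align*}
The gradient of $\ell'$ in $z$ is $\lambda u-2r\lambda\zeta$. Lemma \ref{poinc} gives
\[
\Var\ell'\le2r^2\lambda\E|\zeta|^2+\lambda|u|^2=-\E\ell'' .
\]
Hence $\Phi_a''=-\E\ell''-\Var\ell'\ge0$ at $(t,m)$. The function $\Phi-\Phi_a$ is nonnegative and vanishes at this point, so $\Phi''\ge0$ there too. This proves convexity. It also shows that $\Phi'=\Phi_a'=-\E\ell'$, that is,
\begin{equation}
\partial_t\Phi=\lambda\E|\zeta|^2-n,\qquad\nabla_m\Phi=a(t,m). \label{grad}
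\end{equation}

Now put $m_s=(b_s-x)/s\in\Omega$. In the integral defining $Z_s$, substitute $y=x+sz=b_s+s(z-m_s)$. This shows that $a(\log s,m_s)=-sb_s$ and
\begin{equation}
\Phi(\log s,m_s)=-\log Z_s-\tfrac12|b_s|^2 . \label{val}
\end{equation}
By (\ref{grad}), the gradient of $\Phi$ at $(0,m_1)$ is $(-d_1,-b_1)$. The function $\Phi$ is even and convex in $m$, and $sm_s-m_1=b_s-b_1$. For $s\le1$ we obtain
\[
\Phi(\log s,m_s)\ge\Phi(\log s,sm_s)\ge\Phi(0,m_1)-d_1\log s-\langle b_1,b_s-b_1\rangle .
\]
In view of (\ref{val}), this reads $\log Z_s\le\log Z_1+d_1\log s-\frac12|b_s-b_1|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Choose $f_j\in E^*$ such that $\|x\|=\sup_j|f_j(x)|$, and put $N_k(x)=\max_{j\le k}|f_j(x)|$. Let $Z^{(k)}$, $C^{(k)}$ and $d^{(k)}$ be the quantities obtained with $N_k$ in place of the norm.

For large $k$ we can write $(f_j(X))_{j\le k}=M\eta$, where $M$ is an injective matrix and $\eta$ is a standard Gaussian vector which depends linearly on $X$. By $\mathbf A_1$, $(f_j(x_0))_{j\le k}=Mx$ for some $x$. The weight is then $w_0(\eta-x)$, with $w_0(z)=K(\max_j|(Mz)_j|/h)$. By $\mathbf A_2$ this function satisfies the assumptions of Proposition \ref{P2}. The Gaussian variables orthogonal to $\eta$ are not affected by the weight and contribute nothing to $d^{(k)}$. Therefore
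\[
Z^{(k)}(sh)\le s^{d^{(k)}(h)}Z^{(k)}(h),\qquad0<s\le1 .
\]
As $k\to\infty$ the weights decrease to (\ref{kern}), since $K$ is left-continuous. By dominated convergence $Z^{(k)}\to Z$, and every entry of $C^{(k)}$ tends to the corresponding entry of $C$. The diagonal entries of $I-C^{(k)}$ are nonnegative, so Fatou's lemma gives $d\le\liminf d^{(k)}$. This proves (\ref{dil}), with $s^\infty=0$ for $s<1$. But $Z(sh)>0$ by $\mathbf A_1$ and $\mathbf A_2$, and so $d(h)<\infty$.

Now let $x_0=0$ and take the uniform kernel. With $w_n$ as in (\ref{wn}), put
\begin{align*}
P_n(t)&=\PP\Big(\Big\|e^{-t}\sum_{k\le n}\xi_ke_k+\sum_{k>n}\xi_ke_k\Big\|\le h\Big)\\
&=(2\pi)^{-n/2}\int w_n(z)\,e^{nt-e^{2t}|z|^2/2}\dd z .
\end{align*}
Take expectations under the even law proportional to the integrand, and write $\lambda=e^{2t}$. By Lemma \ref{poinc},
\[
(\log P_n)''=\lambda^2\Var|z|^2-2\lambda\E|z|^2\le0 .
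\]
Moreover $(\log P_n)'(0)=\sum_{k\le n}\langle(I-C)e_k,e_k\rangle$, which tends to $d(h)$. The function $F$ is positive and log-concave on $(0,\infty)$, hence continuous there. So (\ref{KL}) gives $P_n(t)\to F(e^th)$. Passing to the limit in the tangent inequality for $\log P_n$ at $0$, we get $F(e^th)\le e^{td(h)}F(h)$ for all real $t$.
\end{proof}

\subsection{Proof of the determinant formula and of the remaining statements}

\begin{proof}[Proof of Theorem \ref{T1}]
Theorem \ref{T3} and Proposition \ref{basic} show that $d(h)$ is finite and $C(h)$ is invertible. The law $\nu$ is carried by the ball of radius $h$, and $w\le1$. Hence
\[
-\log F(h)\le D(\nu\|\mu)\le-\log Z(h).
\]
Theorems \ref{T2} and \ref{T3} now give
\[
Z\left(h/\sqrt e\right)\le e^{-d/2}Z(h)\le e^{-d/2-D(\nu\|\mu)}\le\Lambda(h)\le e^{-D(\nu\|\mu)}\le F(h),
\]
as claimed.
\end{proof}

For $x_0=0$ and the uniform kernel, the weight is even and $b=0$. Theorem \ref{T2} then reads
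\begin{equation}
-\tfrac12\log\det C=\phi+\frac d2-\Delta,\qquad0\le\Delta\le0.22\,d, \label{cent}
\end{equation}
where $\phi=-\log F$.\medskip

\begin{proof}[Proof of Corollary \ref{ell}]
Take a basis of eigenvectors of $C(h)$. Since $\phi(h)>0$, (\ref{cent}) shows that $d>0$. Put $V=\sum_k(c_k^{-1}-1)\xi_k^2$ and $q(X)^2=2V/d$. The coefficients are summable, and $\E e^{-V/2}=\sqrt{\det C}$. Markov's inequality and (\ref{cent}) give
\[
\PP(V\le d/2)\le e^{d/4}\sqrt{\det C}\le F(h).
\]
On the other hand $\E_\nu V=\sum_k(1-c_k)=d$, so $\nu(V\le2d)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{part}]
Index the local quantities by $i$. The law of total variance gives $\sum_ip_i(I-C_i)=\sum_ip_i\,b_i\otimes b_i$. Taking traces, $\sum_ip_id_i=\sum_ip_i|b_i|^2<\infty$. Averaging (\ref{ent}) therefore gives
\[
-\sum_ip_i\log p_i=-\frac12\sum_ip_i\log\det C_i+\sum_ip_i\Delta_i .
\]
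It remains to note that $0\le\Delta_i\le d_i/2\le-\frac12\log\det C_i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{aux}]
(i) The assumption with $x=-1$ forces $\rho(h)<h$ for small $h$. Apply (\ref{dil}) with $s=1\pm\rho(h)/h$ and use $\log s\le s-1$. We get $\pm1+o(1)\le\pm d(h)\rho(h)/h$.

(ii) By (\ref{dil}), $\phi(e^th)\ge\phi(h)-td(h)$ for all real $t$. For $t>0$ it follows that
\[
\frac{1-e^{-\alpha t}}t\le\liminf_{h\to0}\frac{d(h)}{\phi(h)}\le\limsup_{h\to0}\frac{d(h)}{\phi(h)}\le\frac{e^{\alpha t}-1}t .
\]
Let $t\to0$, and then use (\ref{cent}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{opt}]
Here $\phi(h)\sim\kappa h^{-\alpha}$ for some $\kappa>0$; see Nazarov and Petrova (2023, formula (12)). Corollary \ref{aux} gives $d\sim\alpha\phi$.

Let $\theta$ be as in (\ref{syt}), and let $\mu_\theta$ be the Gaussian law proportional to $e^{-\theta\|x\|^2}\mu$. The number $\Delta(\nu_n)$ is the smallest relative entropy of $\nu_n$ with respect to a Gaussian law. Since projections decrease relative entropy,
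\[
\Delta\le D(\nu\|\mu_\theta)\le\phi(h)+\theta h^2+\log\E e^{-\theta\|X\|^2}.
\]
The parameter $\theta$ and the sum in (\ref{syt}) grow like powers of $1/h$. So (\ref{syt}) shows that the right side is $O(\log(1/h))$. By (\ref{cent}),
\[
-\log\Lambda(h)\sim(1+\alpha/2)\,\phi(h)\sim\phi(s_\alpha h).
\]
For small $h$ we thus have $F(sh)>\Lambda(h)$ if $s>s_\alpha$, and $F(sh)<\Lambda(h)$ if $s<s_\alpha$. Finally $s_\alpha\to1/\sqrt e$ as $\alpha\to0$, and $s_\alpha\to1$ as $\alpha\to\infty$.
\end{proof}

\end{document}
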